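# Generic Identification of Principal Stratum Causal Effects from a Common Ranking of Two Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a treatment among patients who would respond to it depends on an unobserved function: the probability of response under treatment given the outcome under control. Tan et al. (2022) identify this function locally from monotonicity and a linear logistic model. We keep only an ordinal consequence of such models: two continuous covariates rank the response probability in the same order for every control outcome and in each of two subgroups. Suppose that the outcome is finite and that the true response probabilities increase smoothly with a score whose gradient does not vanish. We prove that the ranking assumption then identifies the effect for generic outcome laws, without monotonicity, a known link or a known instrument. It also identifies the effect when the data follow logistic models whose coefficients meet explicit conditions. One covariate or one subgroup is not enough. For a binary outcome, under monotonicity and a Jacobian condition, the problem reduces to an observable cubic equation. Under a further generic rank condition, recovery is Lipschitz stable away from the boundary of the covariate domain. With smooth densities, effects weighted to the interior are then estimable at rate $\sqrt n$. For censored outcomes we prove generic identification in the sense of Baire category.

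## 1 Introduction

Neoadjuvant cancer trials record an early response, such as pathological complete response, years before survival is known. To interpret the early endpoint, one would like to know how much the new regimen improves survival among the patients who would respond to it. These patients form a principal stratum (Frangakis and Rubin, 2002). They can be recognized in the treatment arm but not in the control arm, so randomization does not identify the effect.

The missing quantity is the probability of response under treatment given the control outcome and the covariates. Its dependence on the control outcome is usually treated as a sensitivity parameter. Tan et al. (2022) noticed that this parameter can be estimated. They assume a logistic model that is linear in a covariate, obtain one equation per covariate level, and solve the equations locally. They regard linearity as essential, acknowledge that it may fail, and note the lack of a diagnostic. This leaves open whether anything can be learned without fixing the link function and the scale of the covariates.

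We show that the order of the response probabilities can be enough. Let $W$ consist of two continuous covariates, such as tumor size and a proliferation marker. Let $V$ be a binary covariate, such as receptor status. We assume that if one value of $W$ is more favorable to response than another, the comparison is not reversed by changing $V$ or the control outcome. The ranking is unknown, and every variable may affect the response.

Our identification results concern a true response function that is smooth and strictly increasing in a score. They establish uniqueness among all functions with a common ranking, smooth or not.

1. For a finite outcome, the effect is identified for generic outcome laws, with or without monotonicity (Theorem 1). It is also identified at logistic laws that meet explicit conditions (Theorem 2). Identification fails with one covariate or one subgroup (Proposition 1).
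2. For a binary outcome, under monotonicity and a Jacobian condition, every solution satisfies an observable cubic equation. The cubic vanishes everywhere exactly when the two subgroups are projectively related (Theorem 3).
3. Under identification and a generic rank condition, the response function is recovered in the interior as accurately as the observed regressions, up to a constant (Theorem 4). With smooth densities, interior-weighted effects have $\sqrt n$-consistent, asymptotically normal estimators (Theorem 5).
4. For a general outcome, including an independently censored survival time, identification holds on a residual set of outcome laws (Theorem 6).

Section 2 reviews earlier work and Section 3 gives the setting. Section 4 contains the method and its theory. Section 5 shows how identification can fail, and Section 6 discusses limitations. The longer proofs are in the appendices.

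## 2 Related Work

Gilbert et al. (2003), Shepherd et al. (2006) and Jemiai et al. (2007) model the counterfactual response and vary its dependence on the outcome. Chen et al. (2026) and Park et al. (2026) give sharp sensitivity bounds. Wu and Antonelli (2024) show that even correctly specified parametric models can leave principal effects only partially identified.

Nonparametric point identification usually rests on a conditional independence. Ding and Lu (2017) use principal ignorability. Ding et al. (2011), Jiang et al. (2016) and Wang et al. (2017) use a variable that is excluded from the outcome model within strata. Wu and Mao (2025) assume that the cross-world transition probabilities are equal across trials, whereas we allow them to differ between subgroups. Jiang and Ding (2021) develop a general theory of auxiliary variables. When no conditional independence holds, they turn to linear and probit models with specified covariate terms. The same integral equation arises in data combination (Cross and Manski, 2002), where D'Haultfœuille et al. (2022) obtain point identification in partially linear models from restrictions on functional form.

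Our assumption is a form of comonotonicity, or weak separability (Vytlacil and Yildiz, 2007). The closest use of it is by Deaner and Kwon (2025), who extrapolate in regression discontinuity designs along the level curves of an observed regression. In our problem none of the comonotone functions is observed anywhere, and the level curves must themselves be identified.

Several of our tools are classical. Theorem 1 uses a transversality argument, and Theorem 2 uses the theorem of Ax (1971). The cubic in Theorem 3 is the projective Schwarzian derivative of web geometry, and the characterization of its vanishing is known (Blaschke and Bol, 1938; see also Agafonov, 2017). The last step of Theorem 5 is the standard plug-in argument (Newey, 1994).

## 3 The Principal Stratification Framework

### 3.1 Standard Setting for a Randomized Trial

Let $Z\in\{0,1\}$ be the assigned treatment. Let $S(z)$ and $Y(z)$ be the binary response and the binary long-term outcome under arm $z$. The covariates are $X=(W,V)$, where $V\in\{0,1\}$ and $W$ lies in a compact rectangle $\mathcal W\subset\mathbb R^2$. Unless stated otherwise, $X$ has a density bounded away from zero.

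We observe independent copies of $\{Z,X,S(Z),Y(Z)\}$. The assignment is independent of $X$ and the potential outcomes, and $0<\Pr(Z=1)<1$. For a weight $\chi\ge0$, define

$$
\theta_\chi=\frac{\mathbb E[\chi(W)S(1)\{Y(1)-Y(0)\}]}{\mathbb E\{\chi(W)S(1)\}}.
$$

The weight $\chi=1$ gives the estimand of Tan et al. (2022), $\theta=\mathbb E\{Y(1)-Y(0)\mid S(1)=1\}$. Only the term involving $S(1)Y(0)$ is not identified by randomization.

### 3.2 Modeling the Counterfactual Response

Let $O=\{S(0),Y(0)\}$, and put

$$
a_v(w)=\Pr\{S(1)=1\mid W=w,V=v\},\qquad b_{vo}(w)=\Pr(O=o\mid W=w,V=v),
$$

$$
p_{vo}(w)=\Pr\{S(1)=1\mid O=o,W=w,V=v\}.
$$

If monotonicity, $S(0)\le S(1)$, is assumed, we instead take $O=Y(0)$ and condition all three probabilities on $S(0)=0$. In both versions $a$ and $b$ are identified, and

$$
a_v(w)=b_v(w)\cdot p_v(w),\qquad v=0,1, \tag{1}
$$

where the dot denotes summation over $o$.

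Let $J$ be the number of values of $O$, so that $J=4$ without monotonicity and $J=2$ with it. We allow any finite $J\ge2$ and assume $b_{vo}\ge\underline b>0$.

The effect $\theta_\chi$ is an affine function of $p$ with identified coefficients. Conversely, any $[0,1]$-valued $p$ satisfying (1) is compatible with the observed law. To see this, draw the control outcomes given $X$, then $S(1)$ according to $p$, and then $Y(1)$ from its observed law given $\{S(1),X\}$.

## 4 The Proposed Method

### 4.1 Key Identification Assumptions

Call a function $p$ with values in $[0,1]^{2J}$ *ranked* if, for all $w$ and $w'$, either $p(w)\le p(w')$ in every coordinate or $p(w)\ge p(w')$ in every coordinate.

**Assumption 1 (common ranking).** The true response function is ranked.

The assumption does not depend on how $W$ is coded. It holds whenever $p_{vo}(w)=G\{r(w)+\beta_{vo}\}$ for an increasing link $G$ and an arbitrary score $r$. In particular, it holds in the logistic model of Shepherd et al. (2006) and Tan et al. (2022) with covariate vector $(W,V)$.

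A *solution* is any ranked function that satisfies (1). If there is only one solution, then every $\theta_\chi$ is identified.

We call $p$ *regular* if

$$
p_{vo}(w)=\omega_{vo}\{r(w)\},
$$

where $r$ is smooth with $\nabla r\ne0$, and each $\omega_{vo}:\mathbb R\to(0,1)$ is smooth with positive derivative. Smooth means infinitely differentiable on a neighborhood of the domain. Competing solutions are never required to be regular.

For estimation we also need a rank condition. Given a regular $p$ and $e=(e_0,e_1)\in\mathbb R^{2J}$, let

$$
\kappa_v(w)=b_v(w)\cdot\omega_v'\{r(w)\}>0,\qquad g_v(w;e)=b_v(w)\cdot e_v/\kappa_v(w).
$$

**Condition (R).** If $w$ is an interior point, $g_0(w;e)=0$, and $g_0-g_1$ vanishes near $w$ on the level curve of $r$ through $w$, then $e=0$.

**Condition (R$_N$).** The same conclusion holds when $g_0-g_1$ and its first $N$ derivatives along the curve are only assumed to vanish at $w$.

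### 4.2 Identification of the Response Function and Causal Estimands

For a constant vector $q\in\mathbb R^{2J}$, define the observable residuals

$$
f_v(w;q)=a_v(w)-b_v(w)\cdot q_v.
$$

A smooth arc with nonzero velocity is *flat with coefficient $q$* if both residuals vanish on it.

**Lemma 1.** Let $a$ and $b$ be smooth, and let $\tilde p$ be any solution. Then $\tilde p$ is Lipschitz. For a dense set of interior points $w_0$, there is a flat arc through $w_0$ with coefficient $q=\tilde p(w_0)$. This set includes every interior $w_0$ with $\nabla f_0(w_0;q)\neq0$. The arcs can be taken analytic if $a$ and $b$ are analytic.

*Proof.* By (1), $f_v(w;q)=b_v(w)\cdot\{\tilde p_v(w)-\tilde p_v(w_0)\}$. All $2J$ summands have the same weak sign. Hence $F=f_0+f_1$ satisfies

$$
\underline b\,\|\tilde p(w)-\tilde p(w_0)\|_1\le|f_0(w;q)|+|f_1(w;q)|=|F(w;q)|. \tag{2}
$$

The function $F$ vanishes at $w_0$ and is Lipschitz uniformly in $q\in[0,1]^{2J}$. Thus $\tilde p$ is Lipschitz.

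If $\nabla F(w_0;q)\ne0$, the zero set of $F$ near $w_0$ is an arc, and this arc is flat by (2). Otherwise (2) shows that $f_0$, $f_1$ and $\tilde p$ all have derivative zero at $w_0$. If the second case occurs throughout a disc, then $\tilde p$ is constant there and every segment in the disc is flat. ∎

The same inequality shows that a solution defined outside a null set extends to all of $\mathcal W$.

Each subgroup alone has many curves on which its residual vanishes, since $q_v$ is free. Assumption 1 forces the two subgroups to share a family of such curves. The next theorem shows that, typically, they share only the true level curves.

**Theorem 1.** Let $J$ be finite, let $p$ be any regular response function, and let $b^\circ$ be any smooth positive outcome law. Put $N=2J+1$ and

$$
b^\tau_{vo}(w)\propto b^\circ_{vo}(w)\exp\{P_{vo}(w)\},\qquad a^\tau_v=b^\tau_v\cdot p_v,
$$

where $\tau$ collects the coefficients of polynomials $P_{vo}$ of degree at most $N$. For Lebesgue-almost every $\tau$, the function $p$ is the only solution for $(a^\tau,b^\tau)$, and (R$_N$) holds. In particular, $\theta$ is identified.

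The proof is in Appendix A. A generic statement could miss the parametric laws used in practice, so we treat logistic laws separately. Label the outcome values $1,\dots,J$.

**Theorem 2.** Suppose that

$$
\operatorname{logit}p_{vo}(w)=\beta_{vo}+c_0^Tw,\qquad b_{vo}(w)\propto\exp(\alpha_{vo}+c_o^Tw),
$$

with $\alpha_{vJ}=0$ and $c_J=0$. Assume that:

- (a) the numbers $\det(c_i,c_j)$, $0\le i<j\le J-1$, are linearly independent over $\mathbb Q$;
- (b) $\beta_{vo}$ varies with $o$ for at least one $v$;
- (c) the subgroups have different intercept vectors, $(\alpha_0,\beta_0)\ne(\alpha_1,\beta_1)$.

Then $p$ is the only solution.

The proof is in Appendix B. The conditions hold for almost all coefficients. For $J=2$, condition (a) only says that $c_0$ and $c_1$ are not parallel, and (b) says that the sensitivity parameter is nonzero in some subgroup. At such a law, an analyst who assumes only a common ranking identifies the same effect as one who knows the logistic model.

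For a binary outcome under monotonicity, we can also describe the exceptional laws. Let $o\in\{0,1\}$ and $\Phi_v=(b_{v1},a_v)$. Suppose that both maps $\Phi_v$ are smooth and have nonsingular Jacobians on $\mathcal W$. Near each interior point $w$, write $\Phi_1=\psi\circ\Phi_0$ and define the cubic form

$$
Q_w(\xi)=\det\{D\psi\,\xi,\;D^2\psi(\xi,\xi)\},\qquad \xi\in\mathbb R^2,
$$

with derivatives evaluated at $\Phi_0(w)$. It depends only on the observed law.

**Theorem 3.** Under the conditions of the preceding paragraph:

- (a) For any solution $\tilde p$ and interior $w$, the difference $\delta=\tilde p_{01}(w)-\tilde p_{00}(w)$ satisfies $Q_w(1,\delta)=0$ and determines $\tilde p(w)$. Thus $\tilde p(w)$ has at most three possible values wherever $Q_w\not\equiv0$.
- (b) If all real roots of $Q_w(1,\cdot)$ are simple for every interior $w$, there are at most three solutions.
- (c) We have $Q_w\equiv0$ for all interior $w$ if and only if $\Phi_1=T\circ\Phi_0$ for a projective transformation $T$. In that case, if there is a regular solution, there is a continuum of solutions.

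The proof is in Appendix C. Section 5.2 shows that the bound of three is attained.

### 4.3 Estimation of the Response Function

Let $\mathcal G\subset\mathcal W$ be a finite grid of mesh $\eta$, meaning that every point of $\mathcal W$ is within $\eta$ of $\mathcal G$. Given regression estimates $\hat a$ and $\hat b$, choose

$$
\hat p\in\operatorname*{arg\,min}_{\tilde p\text{ ranked on }\mathcal G}\ \max_{v,\;w\in\mathcal G}|\hat a_v(w)-\hat b_v(w)\cdot\tilde p_v(w)|. \tag{3}
$$

Extend $\hat p$ to $\mathcal W$ by using a nearest grid point. Substituting it into the formula for $\theta_\chi$ gives an estimate of the effect.

A second step yields asymptotic normality. Holding $q$ fixed, define

$$
\mathcal D=(\partial_2f_0)\partial_1-(\partial_1f_0)\partial_2,\qquad
H(w;q)=(f_0,f_1,\mathcal Df_1,\dots,\mathcal D^Nf_1).
$$

The operator $\mathcal D$ differentiates along the level curves of $f_0$, so $H\{w;p(w)\}=0$ for regular $p$. These equations take the place of the equations of Tan et al. (2022), with orders of differentiation in place of covariate levels.

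Let $\pi(w)$ be the vector of joint densities of $W$ with each value of the discrete observed variables. Estimate it by $\hat\pi$, using a smooth, symmetric, compactly supported kernel of order $m>4(N+3)$ and bandwidth $h=n^{-1/m}$. Compute $\hat H$ from $\hat\pi$. Let $\check p(w)$ minimize $|\hat H(w;q)|^2$ over $|q-\hat p(w)|\le1/\log n$. Finally, compute $\check\theta_\chi$ from $\hat\pi$ and $\check p$.

### 4.4 Consistency and Rates of Convergence

**Theorem 4.** Let $J$ be finite. Suppose that $p$ is regular and is the only solution. Here it suffices that $r$ and $\omega$ are $C^2$ and that $b$ is $C^1$. Let $\tilde p$ be any ranked function on a set $\mathcal G$ of mesh $\eta$ such that $|a_v-b_v\cdot\tilde p_v|\le\varepsilon$ on $\mathcal G$ for both $v$.

- (a) As $\varepsilon+\eta\to0$, we have $\sup_{\mathcal G}|\tilde p-p|\to0$, uniformly over $\mathcal G$ and $\tilde p$.
- (b) Under (R), for each compact $\mathcal K$ in the interior of $\mathcal W$, there is a constant $C=C(p,b,\mathcal K)$ such that

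$$
\sup_{\mathcal G\cap\mathcal K}|\tilde p-p|\le C(\varepsilon+\eta).
$$

The proof is in Appendix D. Under its hypotheses, including (R), the theorem has three consequences.

*Rates.* Suppose that $|\hat a_v-a_v|+\|\hat b_v-b_v\|_1\le\varepsilon_n$ on $\mathcal G$. The true $p$ has criterion value at most $\varepsilon_n$ in (3), so $\hat p$ satisfies (1) within $2\varepsilon_n$. Its error on $\mathcal K$ is therefore $O(\varepsilon_n+\eta)$. With a fine grid, $\hat p$ inherits the uniform rate of the observed regressions. For bivariate regressions with $s\ge2$ bounded derivatives, that rate is $(\log n/n)^{s/(2s+2)}$ (Stone, 1982).

*Discrete covariates.* Suppose that $W$ is supported on $\mathcal G$, with conditional laws given by restricting $p$ and $b$. Taking $\varepsilon=0$ shows that the sharp bounds on $\theta$ shrink to a point as $\eta\to0$. The bounds on $\theta_\chi$ have width $O(\eta)$ when $\chi$ is supported in $\mathcal K$.

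*Misspecification.* If the true response function is only within $\varepsilon$ of $p$, then $a$ changes by at most $\varepsilon$. This adds $O(\varepsilon)$ to the error on $\mathcal K$.

**Theorem 5.** Let $J$ be finite. Suppose that $p$ is regular and is the only solution, that (R$_N$) holds, and that $\pi$ is smooth and positive. Let $\chi\not\equiv0$ be smooth with compact support in the interior of $\mathcal W$. If $\varepsilon_n+\eta=o_p(1/\log n)$ in the first step, then

$$
\sqrt n(\check\theta_\chi-\theta_\chi)\ \xrightarrow{d}\ \mathcal N(0,\sigma^2)
$$

for a finite, consistently estimable $\sigma^2$.

The proof is in Appendix E. By Theorem 1, the uniqueness and rank conditions of Theorems 4 and 5 hold generically.

### 4.5 Extension to Censored Data

Let $T(z)$ be a survival time and take $O=[S(0),\min\{T(0),t^*\}]$. Suppose that censoring is independent of survival given the arm, response and covariates, and that follow-up reaches $t^*$ with positive conditional probability. The law of $O$ given $X$ is then identified. Knowledge of $p$ gives the principal stratum survival effect at every time before $t^*$.

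More generally, let $O$ take values in a standard Borel space with a nondegenerate probability measure $\mu$. Read $b_v(w)$ as a density and the dot in (1) as integration against $\mu$. Inequalities in $o$ hold $\mu$-almost everywhere. In the definition of regularity, require each derivative of $\omega_{vo}$ to be locally bounded uniformly in $o$.

Fix an integer $k\ge0$ and $\underline b\in(0,1)$. Let $\mathcal B$ be the complete metric space of $C^k$ maps $b:\mathcal W\to L^1(\mu)^2$ whose values are pairs of densities bounded below by $\underline b$.

**Theorem 6.** Let $p$ be regular. The set of $b\in\mathcal B$ for which $p$ is the only solution, with $a_v=b_v\cdot p_v$, contains a countable intersection of open dense sets.

The proof is in Appendix F. No model for the survival distribution is imposed, and no rate is asserted.

## 5 Examples of Non-identification

### 5.1 One Subgroup or One Covariate

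**Proposition 1.** Consider either version of Section 3.2, with $0<a_v<1$.

- (a) If a common ranking is required only within each subgroup, or if there is only one subgroup, every value strictly between the bounds on $\theta$ implied by (1) alone is attainable.
- (b) If $\mathcal W$ is a compact interval, $p$ is regular and $b$ is smooth, the identified set contains an open interval around $\theta$.

*Proof.* Let $y(o)$ be the value of $Y(0)$ at $o$, and put $B_v=\sum_o y(o)b_{vo}$.

For (a), set $\operatorname{logit}p^t_{vo}(w)=\rho^t_v(w)+t\,y(o)$, with $\rho_v^t$ determined by (1). This function is ranked within each subgroup. As $t$ runs over $\mathbb R$, the sum $\sum_o y(o)b_{vo}p^t_{vo}$ increases continuously from $\max(0,a_v+B_v-1)$ to $\min(a_v,B_v)$. These limits are the extreme values allowed by (1). Integration over $X$ proves (a).

For (b), set $\operatorname{logit}p^t_{vo}=\operatorname{logit}p_{vo}+\rho_v^t+t\,y(o)$, again subject to (1). By the implicit function theorem, $p^t\to p$ in $C^1$ as $t\to0$. For small $t$, all coordinates are still monotone in the same direction, so $p^t$ is a solution. Since $\rho_v^t$ is strictly decreasing in $t$, the sum $\sum_o y(o)b_{vo}p^t_{vo}$ is strictly increasing. Hence $\theta$ is continuous and strictly monotone in $t$. ∎

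### 5.2 A Law with Exactly Three Solutions

Take $J=2$ and $\mathcal W=[-0.1,0.1]^2$. Let $(x_0,y_0)=(w_1,w_2)$ and $(x_1,y_1)=(e^{w_1}-1,\,1-e^{-w_2})$. Define

$$
b_{v1}=\tfrac12+x_v-y_v,\qquad a_v=\tfrac12(1+x_v+y_v).
$$

With $t=\tanh\{(w_1+w_2)/2\}$, substitution verifies the following solutions.

| Ranking score | $(p_{00},p_{01})$ | $(p_{10},p_{11})$ |
|---|---|---|
| $w_1$ | $(\tfrac34+x_0,\ \tfrac14+x_0)$ | $(\tfrac34+x_1,\ \tfrac14+x_1)$ |
| $w_1+w_2$ | $(a_0,\ a_0)$ | $(\tfrac12+\tfrac34t,\ \tfrac12+\tfrac54t)$ |
| $w_2$ | $(\tfrac14+y_0,\ \tfrac34+y_0)$ | $(\tfrac14+y_1,\ \tfrac34+y_1)$ |

In the affine coordinates $(x,y)$, the cubic is a nonzero multiple of $\xi_1\xi_2(\xi_1+\xi_2)$. Its roots are simple, so Theorem 3 excludes any further solution. The functions $p_{v1}$ increase strictly down the table. The identified set for $\theta$ therefore consists of exactly three points.

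## 6 Discussion and Future Work

With two continuous covariates and two subgroups, the identification found by Tan et al. (2022) generically survives the removal of linearity, the logistic link and monotonicity. Movement along a level curve of the ranking acts as an instrument, and the second subgroup reveals where those curves lie. With tumor size as the only covariate, Proposition 1 shows that a ranking assumption cannot replace their model.

The function $p$ determines the joint law of $\{S(0),S(1),Y(0)\}$. If the corresponding assumption and conditions also hold with the arms exchanged, the effect within every basic stratum of positive probability is identified.

Assumption 1 is a cross-world assumption, so data cannot confirm it. They can refute it. For example, if $b$ does not vary with $w$, then $a_0$ and $a_1$ must rank $w$ in the same order. More generally, suppose that $\varepsilon_n$ bounds the regression errors with probability $1-\alpha$. The ranked functions with criterion value at most $\varepsilon_n$ in (3) then form a confidence set for $p$ on $\mathcal G$, whether or not $p$ is identified. An empty set rejects the assumption at level $\alpha$.

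Several questions remain. Our rates hold at a fixed law, and the constants may be large when the subgroups are similar. Theorem 5 uses high-order kernels and does not establish efficiency. For the unweighted effect we have proved consistency but no rate. The computation of (3), finite-sample performance and rates for continuous outcomes also need study.

## Appendix A. Proof of Generic Identification

We use the following dimension count. Consider $l$ smooth equations in $\tau$ and $k$ further variables, on an open set. Suppose that their derivative in $\tau$ is onto at every zero. The zeros then form a manifold of dimension $\dim\tau+k-l$. If $l>k$, its projection to the $\tau$-space has measure zero.

The residual $f_v$ is a positive multiple of

$$
\bar f_v(w;q)=\sum_o b^\circ_{vo}(w)e^{P_{vo}(w)}\{p_{vo}(w)-q_{vo}\}.
$$

Let $\gamma$ be an arc through an interior point $w_0=\gamma(0)$. Choose an affine function $L$ with $L(w_0)=0$ and $(L\circ\gamma)'(0)\ne0$. Suppose that $q_{vo}\ne p_{vo}(w_0)$ for some $o$. The derivative of $\bar f_v\circ\gamma$ with respect to $P_{vo}$, in the direction $L^j$, has a zero of order exactly $j$ at $0$. Taking $j=0,\dots,N$ gives a triangular system. Thus the Taylor coefficients of $\bar f_v\circ\gamma$ of orders $0,\dots,N$ have a surjective derivative in the part of $\tau$ that belongs to subgroup $v$.

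*Step 1.* Consider a flat arc with $q_0\ne p_0(w_0)$ and $q_1\ne p_1(w_0)$. It is locally a graph over one of the two axes. The Taylor coefficients above depend on the graph only through $w_0$ and $N$ further numbers. Flatness gives $l=2N+2$ equations in $k=2+2J+N$ variables. Since $l=k+1$, no such arc exists for almost every $\tau$.

*Step 2.* Suppose that $q_0=p_0(w_0)$ but $q_1\ne p_1(w_0)$. Then

$$
f_0(w;q)=b_0(w)\cdot[\omega_0\{r(w)\}-\omega_0\{r(w_0)\}]
$$

vanishes only where $r(w)=r(w_0)$. The arc therefore lies in the level curve of $r$, whose arc-length parametrization depends smoothly on $w_0$. The vanishing of $f_1$ gives $N+1$ equations in the $2+J$ variables $(w_0,q_1)$. This case is excluded for almost every $\tau$, as is the case with the subgroups exchanged.

For all remaining $\tau$, every flat arc through $w_0$ has coefficient $p(w_0)$. By Lemma 1, every solution is continuous and equals $p$ on a dense set. It therefore equals $p$.

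*Step 3.* For (R$_N$), normalize $|e|=1$. The derivative of $g_v$ with respect to $P_{vo}$, in the direction $L^j$, is

$$
L^j\,b_{vo}\{e_{vo}-g_v\,\omega'_{vo}(r)\}/\kappa_v.
$$

Work on the open set of $(\tau,w,e)$ where the factor in braces is nonzero at $w$ for some $(v,o)$. Every violation of (R$_N$) lies in this set, because it has $g_0(w;e)=g_1(w;e)=0$.

On this set, the first $N+1$ Taylor coefficients of $g_0-g_1$ along the level curve have a surjective derivative in $\tau$. There are $2J+2$ equations, and $(w,e)$ has dimension $2J+1$. Hence (R$_N$) holds for almost every $\tau$. ∎

## Appendix B. Proof of Identification at Logistic Laws

We use the following theorem of Ax (1971). If $y_1,\dots,y_d\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.

By Lemma 1, it suffices to show that $p=q$ on every analytic flat arc $w(t)$ with coefficient $q\in[0,1]^{2J}$. Along the arc, put $u=\exp(c_0^Tw)$ and $u_o=\exp(c_o^Tw)$, so that $u_J=1$. With $\lambda_{vo}=e^{\beta_{vo}}$, flatness reads

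$$
\sum_{o=1}^J\varphi_{vo}(u)\,u_o=0\quad(v=0,1),\qquad
\varphi_{vo}(u)=e^{\alpha_{vo}}\Big(\frac{\lambda_{vo}u}{1+\lambda_{vo}u}-q_{vo}\Big). \tag{4}
$$

Suppose first that $u$ is constant. The arc is then a segment orthogonal to $c_0$. By (a), the $u_o$ are exponentials with distinct exponents along this segment. They are linearly independent, so every $\varphi_{vo}(u)$ vanishes and $p=q$.

We now show that a nonconstant $u$ is impossible.

*Step 1: the field $\mathbb C(u,u_1,\dots,u_{J-1})$ has transcendence degree at least $J-1$.* Let $y_i=c_i^T\{w(t)-w(0)\}$ for $0\le i<J$. Let $\Lambda\subset\mathbb Q^J$ be the space of their rational linear relations. If $m,m'\in\Lambda$, both $\sum m_ic_i$ and $\sum m_i'c_i$ are orthogonal to $w'(0)$. Hence

$$
\sum_{i<j}(m_im_j'-m_jm_i')\det(c_i,c_j)=0.
$$

By (a), $m$ and $m'$ are proportional, so $\dim\Lambda\le1$.

If $\Lambda=0$, apply Ax's theorem to all $J$ series. The $y_i$ account for transcendence degree at most two, so the exponentials account for at least $J-1$.

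If $\Lambda$ is spanned by $m\ne0$, then $\sum m_ic_i\ne0$. Otherwise, taking determinants with each $c_j$ would contradict (a). The arc is therefore a straight segment, and the $y_i$ account for degree one. Ax's theorem, applied to $J-1$ independent series, gives the same bound.

*Step 2: the equations in (4) are proportional over $\mathbb C(u)$.* Otherwise $(u_1,\dots,u_{J-1},1)$ would lie in a linear space of dimension $J-2$ defined over $\mathbb C(u)$. This is impossible for $J=2$. For $J>2$, it bounds the transcendence degree by $1+(J-3)$, contrary to Step 1. Thus $\varphi_{0o}/\varphi_{1o}$ is the same rational function for every $o$.

*Step 3: comparison of zeros and poles.* On the Riemann sphere, $\varphi_{vo}$ has one pole, at $-1/\lambda_{vo}<0$. It has one zero, at

$$
z_{vo}=q_{vo}/\{\lambda_{vo}(1-q_{vo})\}\in[0,\infty].
$$

Compare the zeros and poles of the common ratio on the negative axis. Either $\lambda_{0o}=\lambda_{1o}$ for all $o$, or neither $\lambda_{0o}$ nor $\lambda_{1o}$ varies with $o$. Condition (b) excludes the second alternative, so $\beta_0=\beta_1$.

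The same comparison on $[0,\infty]$ leaves two cases. In the first, $z_{0o}=z_{1o}$ for all $o$. Then $q_0=q_1$, and the common ratio is $e^{\alpha_{0o}-\alpha_{1o}}$. It equals one at $o=J$, so $\alpha_0=\alpha_1$, contrary to (c).

In the second case, $z_{0o}=z$ for all $o$. Then every $\varphi_{0o}(u)$ has the sign of $u-z$, and (4) forces $u=z$. This contradicts the assumption that $u$ is nonconstant. ∎

## Appendix C. Proof of the Classification for a Binary Outcome

*(a)* Let $q=\tilde p(w)$ and $\delta_v=q_{v1}-q_{v0}$. The residual $f_v=a_v-q_{v0}-\delta_vb_{v1}$ has nonzero gradient, because $D\Phi_v$ is nonsingular. By Lemma 1 there is a flat arc through $w$. The map $\Phi_v$ sends it into a line with direction $(1,\delta_v)$.

Thus $\psi$ maps a segment with direction $\xi=(1,\delta_0)$ into a line with direction $(1,\delta_1)$. Both $D\psi\,\xi$ and $D^2\psi(\xi,\xi)$ are parallel to $(1,\delta_1)$, which gives $Q_w(\xi)=0$. The nonzero vector $D\psi\,\xi$ determines $\delta_1$, and (1) then determines $q$.

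*(b)* Solutions are continuous, and a simple root has a unique continuous continuation nearby. The set of interior points where two solutions agree is therefore open and closed. Distinct solutions thus differ at every interior point, and (a) allows at most three.

*(c)* Projective maps preserve lines, so they have $Q_w\equiv0$. Conversely, suppose that $Q_w\equiv0$ throughout the interior. The quadratic map $B(\xi)=(D\psi)^{-1}D^2\psi(\xi,\xi)$ then satisfies $\xi_1B_2=\xi_2B_1$. Hence $B(\xi)=2(\ell\cdot\xi)\xi$ for a smooth vector field $\ell$. Writing derivatives of $\psi$ as subscripts, we obtain

$$
\psi_{ij}=\ell_i\psi_j+\ell_j\psi_i.
$$

Put $M_{ik}=\partial_k\ell_i-\ell_i\ell_k$. Differentiation shows that $M_{ik}\psi_j+M_{jk}\psi_i$ is symmetric in $i,j,k$. Since $\psi_1$ and $\psi_2$ are independent,

$$
M_{11}=M_{22}=0,\qquad M_{21}=2M_{12},\qquad M_{12}=2M_{21}.
$$

So $M=0$. Locally we can write $\ell=-\nabla\log A$, and all second derivatives of $A$ and $A\psi$ vanish. Thus $\psi$ is locally projective. Projective maps that agree on an open set coincide, so a single $T$ serves on all of $\mathcal W$.

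Now let $p=\omega\circ r$ be a regular solution. Identify a pair $(s_0,s_1)$ with the line $a=(1-b)s_0+bs_1$, and let $T^*$ be the action of $T$ on lines. The level curves of $r$ are flat, so $T^*\circ\omega_0=\omega_1$ on $r(\mathcal W)$. Put

$$
\omega_0^t=\omega_0+(0,t),\qquad \omega_1^t=T^*\circ\omega_0^t.
$$

On a slightly larger interval, and for small $t$, all four coordinates are increasing and lie in $(0,1)$. The equation $a_0(w)=b_0(w)\cdot\omega_0^t(s)$ has a unique root $s=r^t(w)$ in that interval. Since $T$ preserves incidence, $\omega^t\circ r^t$ also satisfies (1) for $v=1$. These solutions are distinct, because $r^t$, and hence $\omega_{00}\circ r^t$, is strictly decreasing in $t$. ∎

## Appendix D. Proof of Consistency and Stability

Extend $\tilde p$ to $\mathcal W$ by using its value at a point of $\mathcal G$ within distance $\eta$. The extension is ranked and satisfies (1) within $\varepsilon+C\eta$. We may therefore take $\mathcal G=\mathcal W$ and $\eta=0$.

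*(a)* For any $w$ and $w'$, the quantity $b_v(w)\cdot\{\tilde p_v(w)-\tilde p_v(w')\}$ is within $2\varepsilon$ of

$$
a_v(w)-a_v(w')-\{b_v(w)-b_v(w')\}\cdot\tilde p_v(w').
$$

Its summands share a sign. Hence

$$
\underline b\,\|\tilde p(w)-\tilde p(w')\|_1\le\sum_v\big\{|a_v(w)-a_v(w')|+\|b_v(w)-b_v(w')\|_1\big\}+4\varepsilon. \tag{5}
$$

Take any sequence of such functions with $\varepsilon\to0$. A subsequence converges on a countable dense set, and by (5) it converges uniformly. The limit is ranked and satisfies (1), so it is $p$. This proves (a).

*(b)* It suffices to consider small $\varepsilon$. Fix $w\in\mathcal K$, and put $q=\tilde p(w)$ and $e=q-p(w)$. By (a), $|e|$ is uniformly small.

For every $x\in\mathcal W$, the residual $f_v(x;q)$ is within $\varepsilon$ of $b_v(x)\cdot\{\tilde p_v(x)-q_v\}$. These two quantities, for $v=0,1$, share a weak sign. Consequently,

$$
\text{one residual cannot exceed }\varepsilon\text{ while the other is below }-\varepsilon. \tag{6}
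$$

Let $\Gamma_w$ be the arc of the level curve of $r$ centered at $w$. Fix its length so that all these arcs stay a positive distance from the boundary. For $x\in\Gamma_w$, put $\Delta=g_0(x;e)-g_1(x;e)$. Moving along $\nabla r$, we find $x'\in\mathcal W$ with

$$
|x'-x|\le C|e|,\qquad r(x')-r(w)=\tfrac12\{g_0(x;e)+g_1(x;e)\}.
$$

Taylor's theorem gives

$$
f_v(x';q)=\kappa_v(x')\{r(x')-r(w)-g_v(x';e)\}+O(|e|^2).
$$

Also, $g_v(x';e)=g_v(x;e)+O(|e|^2)$. Therefore

$$
f_0(x';q)=-\tfrac12\kappa_0(x')\Delta+O(|e|^2),\qquad f_1(x';q)=\tfrac12\kappa_1(x')\Delta+O(|e|^2).
$$

By (6), $|\Delta|\le C(\varepsilon+|e|^2)$. In addition, $\kappa_0(w)|g_0(w;e)|=|f_0(w;q)|\le\varepsilon$.

The function

$$
(w,e)\mapsto|g_0(w;e)|+\max_{x\in\Gamma_w}|g_0(x;e)-g_1(x;e)|
$$

is continuous and homogeneous of degree one in $e$. By (R), it is positive for $e\ne0$. By compactness, it is at least $c|e|$ on $\mathcal K$ for some $c>0$. We conclude that $|e|\le C(\varepsilon+|e|^2)$. Since $|e|$ is small, $|e|\le2C\varepsilon$. ∎

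## Appendix E. Proof of Asymptotic Normality

*Step 1: the Jacobian has full column rank.* Fix an interior point $w$. Put $r_0=r(w)$ and $q=p(w)+te$, and define

$$
\bar\kappa_v=b_v\cdot\int_0^1\omega_v'\{r_0+s(r-r_0)\}\,ds,\qquad \bar g_v=b_v\cdot e_v/\bar\kappa_v.
$$

These agree with $\kappa_v$ and $g_v$ on the level curve through $w$, and $f_v=\bar\kappa_v(r-r_0-t\bar g_v)$ exactly. Since $\mathcal Df_0=0$,

$$
\mathcal D^jf_1=f_0\,\mathcal D^j(\bar\kappa_1/\bar\kappa_0)+t\,\mathcal D^j\{\bar\kappa_1(\bar g_0-\bar g_1)\},\qquad j=0,\dots,N.
$$

We also have $f_0(w;q)=-t\kappa_0(w)g_0(w;e)$. At $t=0$, the field $\mathcal D$ is nonzero and tangent to the level curve.

Suppose that the derivative of $H$ in direction $e$ vanishes. Then $g_0(w;e)=0$, and $g_0-g_1$ vanishes at $w$ together with its first $N$ derivatives along the curve. Condition (R$_N$) gives $e=0$.

*Step 2: the estimator is a smooth function of derivatives of $\hat\pi$.* Near the support of $\chi$, each derivative of $\hat\pi$ has bias $O(h^m)=O(n^{-1})$. The squared Sobolev norm of order $N+2$ of $\hat\pi-\mathbb E\hat\pi$ has expectation $O(n^{-1}h^{-2N-6})$. Sobolev embedding in two dimensions gives, on that region,

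$$
\|\hat\pi-\pi\|_{C^N}=O_p\{n^{-1/2+(N+3)/m}\}=o_p(n^{-1/4}).
$$

By Step 1, the Hessian of $|H|^2$ in $q$ is positive definite at $p(w)$, uniformly on the support of $\chi$. The implicit function theorem shows that the unique nearby minimizer is a smooth function of $w$ and the derivatives of $\hat\pi$ up to order $N$. By Theorem 4, $\hat p-p=o_p(1/\log n)$ on the support. So this minimizer is $\check p(w)$ for all such $w$, with probability tending to one.

*Step 3: linearization.* The estimator $\check\theta_\chi$ is now a ratio of integrals of $\chi$ times smooth functions of those derivatives. A Taylor expansion leaves a remainder $o_p(n^{-1/2})$. Integration by parts produces no boundary terms and gives

$$
\check\theta_\chi-\theta_\chi=\int\nu(w)\cdot\{\hat\pi(w)-\pi(w)\}\,dw+o_p(n^{-1/2}),
$$

where $\nu$ is smooth and compactly supported. Convolution with the kernel changes $\nu$ by $O(h^m)$ uniformly. Let $I_i$ be the value of the discrete observed variables for subject $i$. Then

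$$
\check\theta_\chi-\theta_\chi=\frac1n\sum_{i=1}^n\big[\nu_{I_i}(W_i)-\mathbb E\{\nu_I(W)\}\big]+o_p(n^{-1/2}).
$$

The central limit theorem applies with $\sigma^2=\operatorname{var}\{\nu_I(W)\}$. The function $\nu$ depends continuously on $\pi$ in $C^{2N}$. The bound in Step 2, with $2N$ in place of $N$, tends to zero. The plug-in estimate of $\sigma^2$ is therefore consistent. ∎

## Appendix F. Proof of Identification for General Outcomes

Choose increasing finite partitions that generate the $\sigma$-field up to null sets. Each may be taken to have at least two cells, all of positive measure. Let $A_j$ denote averaging over the cells of the $j$th partition. Define

$$
U_j=\Big\{b\in\mathcal B:\ \sup_w\|A_j\{\tilde p(w)-p(w)\}\|_1<1/j\ \text{ for every solution }\tilde p\Big\}.
$$

Since $A_jf\to f$ in $L^1$, the solution is unique on $\bigcap_jU_j$. It remains to show that each $U_j$ is open and dense.

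*Openness.* Let $b_n\to b$, and suppose that each $b_n$ has a solution $\tilde p_n$ that violates the inequality. Inequality (5) holds with $L^1(\mu)$ norms and $\varepsilon=0$. The $\tilde p_n$ are thus equicontinuous as maps into the set of $[0,1]$-valued elements of $L^2(\mu)^2$. This set is compact and metrizable in the weak topology. By the Arzelà–Ascoli theorem, a subsequence converges uniformly in that topology.

The limit is ranked, since for each pair $w,w'$ one ordering holds along a further subsequence and passes to weak limits. It satisfies (1), because $b_n\to b$ in $L^1$ and the $\tilde p_n$ are bounded. It violates the inequality, because $A_j$ has finite rank. Hence the complement of $U_j$ is closed.

*Density.* Fix $b\in\mathcal B$. Its derivatives range over compact subsets of $L^1$, so $A_lb\to b$ in $\mathcal B$. Take a large $l\ge j$. Mix $A_lb$ with a small multiple of the uniform density, and approximate the cell probabilities in $C^k$ by smooth probabilities. This gives a nearby law that is smooth in $w$, constant on cells, and strictly greater than $\underline b$.

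The cell averages $A_lp$ form a regular response function for the finite outcome that records the cell. By Theorem 1, an arbitrarily small polynomial tilt of the cell probabilities makes $A_lp$ the only solution of this finite problem. For the tilted law, the cell averages of any solution $\tilde p$ solve the finite problem. Hence $A_l\tilde p=A_lp$, and so $A_j\tilde p=A_jp$. The tilted law lies in $U_j$. ∎
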